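# Mean-variance portfolio selection with stochastic volatility and stochastic interest rate on every horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the mean-variance problem in a market with a Vasicek short rate, a traded bond and several stocks. The market prices of stock risk are proportional to the square roots of an affine Volterra process, which has completely monotone kernels, starts from positive values and is independent of the rate. This covers the Vasicek–4/2 model of Zhang (2022) and multivariate rough Heston models. No smallness or exponential moment condition is imposed.

Let $T^*$ be the explosion time of the associated Riccati–Volterra equation, and suppose that the target mean is not the riskless one. For horizons $T<T^*$, the usual formula for the efficient frontier holds. For $T\ge T^*$, the infimum of the variance is zero and is not attained. If the running maximum of absolute wealth must have a finite $p$-th moment, $p\ge2$, then an optimal strategy exists exactly when $T<T_p$, where $T_p\le T^*$ is a second explosion time. For a Cox–Ingersoll–Ross factor, $T^*$ and $T_2$ are obtained in closed form. A dynamically optimal strategy exists exactly when $T<T^*$. Its wealth converges to the target almost surely, at an explicit rate, and it is not admissible on the whole horizon.

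**Keywords** Mean-variance portfolio selection · Vasicek interest rate · Affine Volterra process · Moment explosion · Dynamic optimality

**JEL Classification** G11 · C61

## 1 Introduction

The problem of Markowitz (1952) was solved in continuous time by Zhou and Li (2000) for deterministic coefficients. Lim (2004) treated bounded random coefficients in incomplete markets by means of a backward stochastic Riccati equation (BSRE). In stochastic volatility models the coefficients are unbounded. The BSRE can often still be solved explicitly, but the resulting strategy is usually verified under an exponential moment condition.

Zhang (2022, Theorems 4.1 and 4.3) follows this route for a Vasicek rate and a Cox–Ingersoll–Ross (CIR) factor. That paper derives the static optimal strategy and the dynamically optimal strategy in the sense of Pedersen and Peskir (2017). Its Assumption 3.4 bounds the horizon and implies

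$$(276+48\sqrt{33})\,\lambda^2\le \frac{\kappa^2}{2\nu^2},$$

where $\lambda$ is the slope of the market price of risk, $\kappa$ the speed of mean reversion and $\nu$ the volatility of the factor. For deterministic rates, Han and Wong (2021) treated the Volterra Heston model, and Abi Jaber et al. (2021, Theorem 4.4) its multivariate version. The latter theorem requires $E\exp(C\int_0^T\sum_iV^i_t\,dt)<\infty$ for a constant $C\ge84\max_i\lambda_i^2$. Dro and Gnabeyeu (2026) extend the formulas to models with jumps, which we do not consider.

Two questions arise from this literature. The first is the true range of validity of the formulas. For the classical Heston model, Hobson (2004) observed that the variance-optimal measure may cease to exist beyond a finite horizon. Černý and Kallsen (2008) solved that model up to the explosion time of its Riccati equation, with admissibility defined by an $L^2$ closure. We know of no corresponding result for Volterra factors.

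The second question is whether an optimal strategy exists in the classes commonly used. Abi Jaber et al. (2021) require $E\sup_t|X_t|^2<\infty$ of the wealth $X$, and Zhang (2022) requires $E\sup_t|X_t|^4<\infty$. Both give only sufficient conditions for existence.

We answer both questions for the multivariate model of Sect. 2, assuming that the target is not the riskless one.

1. We find the value for every horizon. It is given by the usual formula if $T<T^*$, and it is zero and unattained if $T\ge T^*$. It is the same for a wide range of admissible classes.
2. For each $p\ge2$, we find the exact horizon $T_p$ below which an optimal strategy with $E\sup_t|X_t|^p<\infty$ exists. For a CIR factor, $T_2<T^*$ whenever $T^*$ is finite.
3. We show that the dynamically optimal strategy exists exactly when $T<T^*$, and we find the rate at which its wealth reaches the target. Pedersen and Peskir (2017) proved that the target is reached in the Black–Scholes model.

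Several tools come from earlier work. The processes $L$ and $a$ below are the opportunity and adjustment processes of Černý and Kallsen (2007). The stock part of the explicit solution of the BSRE is that of Abi Jaber et al. (2021, Lemma 4.2). Changes of numéraire in quadratic problems go back to Gouriéroux et al. (1998). Working on short intervals is the classical way to localize Novikov's condition (Karatzas and Shreve 1991, Corollary 3.5.14); see also the verification in Černý and Kallsen (2008). For one CIR factor and $T<T^*$, the optimal payoff essentially follows from that paper after a change of numéraire.

Section 2 sets up the model and Sect. 3 solves a quadratic benchmark problem. Section 4 states the main results, Sect. 5 applies them to the parameters of Zhang (2022), and Sect. 6 concludes. Proofs are in the Appendix.

## 2 Formulation of the problem

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. It carries a $(2d+1)$-dimensional Brownian motion $\bar W=(W,W^\perp)$, where $W=(W^0,W^S)$ and $W^S=(W^1,\dots,W^d)$. The filtration may be larger than that of $\bar W$. We fix a horizon $T>0$, and write $\mathcal E$ for the stochastic exponential and $*$ for convolution.

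### 2.1 Financial market

Cash earns the short rate

$$dr_t=(a_r-b_rr_t)\,dt-\sigma_r\,dW^0_t,\qquad b_r,\sigma_r>0,$$

whose market price of risk is $\lambda_r>0$. A rollover bond is traded, with return $r_t\,dt+\beta_0(\lambda_r\,dt+dW_t^0)$ for a constant $\beta_0>0$. The zero-coupon bond maturing at $T$ has price $B$, where $B_T=1$ and

$$\frac{dB_t}{B_t}=r_t\,dt+\beta(t)(\lambda_r\,dt+dW^0_t),\qquad \beta(t)=\frac{\sigma_r}{b_r}\big(1-e^{-b_r(T-t)}\big).$$

Since $\log B$ is a continuous Gaussian process, $\sup_tB_t$ and $\sup_t1/B_t$ have moments of all orders.

The factor $V$ is a continuous $\mathbb R^d_+$-valued solution of

$$V_t=v_0+\int_0^tK(t-s)(\mu\,ds+dU_s),\qquad dU^i_s=(AV_s)_i\,ds+\nu_i\sqrt{V^i_s}\,d\tilde W^i_s, \tag{1}$$

where $\tilde W^i=\rho_iW^i+\sqrt{1-\rho_i^2}\,W^{\perp,i}$. We assume $v_0\in(0,\infty)^d$, $\mu\in\mathbb R_+^d$, $\nu_i>0$, $\rho_i\in[-1,1]$, and $A_{ij}\ge0$ for $i\ne j$. The kernel $K$ is diagonal. Each entry $K_i$ is completely monotone, is not identically zero, and satisfies, for some $\alpha\in(0,2]$ and every $t>0$,

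$$\int_0^hK_i(s)^2ds+\int_0^t\big(K_i(s+h)-K_i(s)\big)^2ds=O(h^\alpha),\qquad h\downarrow0.$$

By Abi Jaber et al. (2019, Theorem 6.1, Lemmas 2.4 and 3.1), such a weak solution exists for all $v_0,\mu\in\mathbb R^d_+$, and $\sup_{t\le T}|V_t|$ has moments of all orders. We take $W^0$ to be independent of $(V,W^S,W^\perp)$.

For $\lambda,\eta\in\mathbb R^d$, put $\vartheta^S=(\lambda_i\sqrt{V^i})_{i\le d}$. The vector of stock returns is

$$r_t\mathbf 1\,dt+\eta(\lambda_r\,dt+dW^0_t)+\Sigma_t(\vartheta^S_t\,dt+dW^S_t).$$

Here $\Sigma$ is a progressive, pathwise square-integrable matrix process. We assume that $\Sigma^\top M=\operatorname{diag}(\sqrt{V^i})$ for some continuous adapted matrix process $M$.

**Example 1** The model of Zhang (2022) has $d=1$, $K=1$, $A=-\kappa<0$ and $\mu=\kappa\theta$ with $2\kappa\theta\ge\nu^2$. Its volatility is $\Sigma_t=\sigma(t,V_t)$, where $\sigma\ne0$ is continuous, so $M=\sqrt V/\sigma$. The 4/2 model of Grasselli (2017) has $\sigma(t,v)=c_1\sqrt v+c_2/\sqrt v$ with $c_1,c_2\ge0$ not both zero. Rough Heston models have $K_i(t)=t^{H_i-1/2}/\Gamma(H_i+\frac12)$ with $H_i\in(0,\frac12)$, $\Sigma=\operatorname{diag}(\sqrt{V^i})$, and $M$ equal to the identity.

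A strategy $\pi=(\pi_B,\pi_S)$ is a progressive process giving the amounts held in the rollover bond and the stocks. We require $\beta_0\pi_B+\eta\cdot\pi_S$ and $\Sigma^\top\pi_S$ to be pathwise square integrable. Wealth starts at $x_0$ and follows

$$dX=rX\,dt+(\beta_0\pi_B+\eta\cdot\pi_S)(\lambda_r\,dt+dW^0)+(\Sigma^\top\pi_S)\cdot(\vartheta^S dt+dW^S).$$

Put $\vartheta^0_t=\lambda_r-\beta(t)$, $\vartheta=(\vartheta^0,\vartheta^S)$ and $dR=\vartheta\,dt+dW$. By Itô's formula, the forward wealth $F=X/B$ satisfies

$$dF=\varphi\cdot dR,\qquad \varphi=\frac1B\big(\beta_0\pi_B+\eta\cdot\pi_S-\beta X,\ \Sigma^\top\pi_S\big). \tag{2}$$

Any adapted process with $dF=\varphi\cdot dR$ and pathwise square-integrable $\varphi$ is called a *gain process*.

**Definition 1** (*Admissible strategies*) A continuous adapted process $Y$ on $[s,T]$ is *tame* if $Y_T\in L^2$ and, for some $q>1$ and some partition $s=t_0<\dots<t_N=T$,

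$$E\Big[\sup_{t_k\le t\le t_{k+1}}|Y_t|^q\,\Big|\,\mathcal F_{t_k}\Big]<\infty\quad\text{a.s. for every }k.$$

We use the following classes.

- $\mathcal A$ consists of the strategies with tame wealth.
- $\mathcal A_p$, for $p\ge2$, consists of those with $E\sup_t|X_t|^p<\infty$.
- $\mathcal A_\infty$ consists of the Borel feedback rules in $(t,r_t,V_t,M_t,X_t)$ whose wealth equation has a pathwise unique solution, and for which $\sup_t(|X_t|+|\pi_t|+|\Sigma_t^\top\pi_{S,t}|)$ has moments of all orders.

**Remark 1** We have $\mathcal A_\infty\subset\mathcal A_p\subset\mathcal A$. In the model of Zhang (2022), the admissible class of that paper lies between $\mathcal A_\infty$ and $\mathcal A_4$. Refining the partition preserves tameness, so tame processes form a linear space. By Hölder's inequality, $X$ is tame if and only if $X/B$ is.

### 2.2 Optimization problems

**Definition 2** For a target $\xi\in\mathbb R$ and a class $\mathcal C$ of strategies, let

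$$V_{MV}(\mathcal C)=\inf\{\operatorname{Var}(X_T):\pi\in\mathcal C,\ EX_T=\xi\}.$$

If $\xi=F_0:=x_0/B_0$, replicating the zero-coupon bond is optimal. We therefore assume $\xi\ne F_0$.

**Definition 3** (*Dynamic optimality*) The problem restarted at $(s,x)\in[0,T)\times\mathbb R$ is to minimize $\operatorname{Var}(X_T\mid\mathcal F_s)$ over strategies on $[s,T]$ with tame wealth, $X_s=x$ and $E[X_T\mid\mathcal F_s]=\xi$. A rule $\pi^{d*}(s,x)$ is *dynamically optimal* if every restarted problem has a unique optimal wealth process, generated by a continuous strategy whose position at time $s$ is $\pi^{d*}(s,x)$.

This is the construction of Pedersen and Peskir (2017), stated without the Markov property. Both problems are solved through the benchmark problem of minimizing $E(X_T-\gamma)^2$ for a constant $\gamma$.

## 3 Solution to the benchmark problem

Call a progressive process $\zeta$ *moderate* if for every $C>0$ there is $\delta>0$ such that

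$$E\exp\Big(C\int_s^t|\zeta_v|^2dv\Big)<\infty\qquad\text{whenever }0\le s\le t\le T,\ t-s\le\delta.$$

Sums and bounded multiples of moderate processes are moderate. Call a positive continuous process $Z$ *regular* if $d\log Z=\zeta\cdot d\bar W+k\,dt$ with $\zeta$ and $\sqrt{|k|}$ moderate. Products and powers of regular processes are regular.

**Lemma 3.1** *Let $Z$ be regular on a subinterval of $[0,T]$.*

*(i) For $q>0$,*
$$E\sup_{s\le v\le t}(Z_v/Z_s)^q\le\Big(2E\exp\int_s^t(4q^2|\zeta|^2+2q|k|)\,dv\Big)^{1/2},$$
*which is finite when $t-s$ is small enough.*

*(ii) If $k=-|\zeta|^2/2$, then $E[Z_t\mid\mathcal F_s]=Z_s$ for all $s\le t$.*

*(iii) Suppose the interval is $[s,T]$. If $F$ is tame, $ZF$ is a local martingale and $Z_TF_T\in L^1$, then $ZF$ is a martingale.*

**Proof** See Appendix A.1. □

The next result does not use the form of $\vartheta$. It concerns the BSRE

$$dL=L\big(|\vartheta+\Lambda|^2dt+\Lambda\cdot dW+\Lambda^\perp\cdot dW^\perp\big),\qquad L_T=1,\quad L>0. \tag{3}$$

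**Proposition 3.2** *Let $\vartheta$ be any moderate process, and let $(L,\Lambda,\Lambda^\perp)$ solve (3) with $\Lambda,\Lambda^\perp$ moderate and $L_0$ constant. Put $a=\vartheta+\Lambda$ and $\Pi=\mathcal E(-\int a\cdot dR)$.*

*(i) We have $L\le1$, and $\Pi$ is a tame gain process. Every tame gain process $F$ on $[s,T]$ satisfies*
$$E[(\Pi_T/\Pi_s)F_T\mid\mathcal F_s]=L_sF_s. \tag{4}$$
*Moreover, $\Pi_T/\Pi_s$ has conditional first and second moments both equal to $L_s$.*

*(ii) Every tame gain process on $[0,T]$ with constant $F_0$ satisfies*
$$EF_T^2=L_0F_0^2+E(F_T-F_0\Pi_T)^2.$$

*(iii) Let $Q\ge|a|+|\vartheta|$ be continuous and adapted, and let $\varepsilon>0$. There is a deterministic step function $n(t)$ such that, with $I_t=\mathbf 1_{\{Q_t\le n(t)\}}$, the process $\Pi^I=\mathcal E(-\int Ia\cdot dR)$ satisfies $E(\Pi^I_T)^2\le L_0+\varepsilon$. Its supremum has moments of all orders.*

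**Proof** See Appendix A.2. □

Part (ii), applied to $F-\gamma$, gives the lower bound $L_0(F_0-\gamma)^2$ for the benchmark problem. Part (iii) shows that this bound is approached by very integrable strategies, however poor the integrability of $\Pi$ may be. To solve (3), we need two auxiliary results.

**Lemma 3.3** *Consider $w=h+K*f(\cdot,w)$ on $[0,\tau_1)$. Suppose $h$ is continuous and $f(\tau,\cdot)$ is a polynomial map of degree at most two with coefficients continuous in $\tau$.*

*(i) There is a unique noncontinuable continuous solution, on an interval $[0,\bar\tau)$. If $\bar\tau<\tau_1$, then $\int_0^{\bar\tau}|w|^2=\infty$.*

*(ii) Let $\tau<\bar\tau$. Under sufficiently small uniform perturbations of $h$ and the coefficients on $[0,\tau]$, the solution exists on $[0,\tau]$ and stays uniformly close to $w$.*

**Proof** See Appendix A.3. □

Define the forward curve

$$g_t(s)=g_0(s)+\int_0^tK(s-v)\,dU_v\quad(s\ge t),\qquad g_0(s)=v_0+\int_0^sK(v)\mu\,dv.$$

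**Lemma 3.4** *Allow any $v_0\in\mathbb R^d_+$ in (1).*

*(i) Let $f$ be bounded and measurable on $[0,t]$. Put $\chi(s)=\int_s^tK(v-s)f(v)\,dv$ and $Y_s=\int_s^tf(v)\cdot g_s(v)\,dv$. Then*
$$\frac{de^{Y}}{e^{Y}}=\sum_i\Big(-f_i+(A^\top\chi)_i+\tfrac12\nu_i^2\chi_i^2\Big)V^i\,ds+\sum_i\nu_i\chi_i\sqrt{V^i}\,d\tilde W^i. \tag{5}$$

*(ii) The process $(\sqrt{V^i})_{i\le d}$ is moderate.*

*(iii) The function $t\mapsto EV^i_t$ is continuous, and it is strictly positive if $v_0^i>0$.*

**Proof** See Appendix A.4. □

Let $u$ be the noncontinuable solution of

$$u=K*G(u),\qquad G_i(x)=\lambda_i^2-2\rho_i\nu_i\lambda_ix_i+(A^\top x)_i+(\rho_i^2-\tfrac12)\nu_i^2x_i^2, \tag{6}$$

and let $[0,T^*)$ be its interval of existence. Put $c_i(\tau)=\lambda_i-\rho_i\nu_iu_i(\tau)$ and

$$\ell(T)=\exp\Big(-\int_0^TG(u(T-s))\cdot g_0(s)\,ds\Big),\qquad T<T^*.$$

**Proposition 3.5** *(i) For $T<T^*$, the process*
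$$L_t=\exp\Big(-\int_t^T(\vartheta^0_s)^2ds-\int_t^TG(u(T-s))\cdot g_t(s)\,ds\Big) \tag{7}$$
*satisfies the hypotheses of Proposition 3.2, with*
$$a_t=(\vartheta^0_t,a^S_t),\qquad a^S_t=\big(c_i(T-t)\sqrt{V^i_t}\big)_{i\le d}.$$
*The same holds if $\vartheta^0$ is replaced by zero throughout, in which case $L_0=\ell(T)$. The process (7) satisfies $L_t\le\exp(-\int_t^T(\vartheta^0_s)^2ds)<1$ for $t<T$.*

*(ii) Every component of $G(u)$ is nonnegative on $[0,T^*)$. If $T^*<\infty$, then $\ell(T)\to0$ as $T\uparrow T^*$.*

**Proof** See Appendix A.5. □

We turn to the moments of $\Pi^S=\mathcal E(-\int a^S\cdot(\vartheta^Sdt+dW^S))$. For $p\ge2$ and $\tau_0<T^*$, consider

$$w(\tau)=\int_{\tau_0}^\tau K(\tau-y)H^p(y,w(y))\,dy, \tag{8}$$

where

$$H^p_i(\tau,x)=\tfrac12\nu_i^2x_i^2+(A^\top x)_i-p\rho_i\nu_ic_i(\tau)x_i+\tfrac12p(p-1)c_i(\tau)^2-p\lambda_ic_i(\tau).$$

Let $[\tau_0,\bar\tau_p(\tau_0))\subset[0,T^*)$ be the maximal interval of existence, and set

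$$T_p=\inf_{0\le\tau_0<T^*}\bar\tau_p(\tau_0).$$

Both $T^*$ and $T_p$ depend only on $(K,A,\nu,\rho,\lambda)$.

**Proposition 3.6** *We have $0<T_p\le T^*$. If $T<T_p$, then $E\sup_t(\Pi^S_t)^p<\infty$. If $T_p\le T<T^*$, then $E(\Pi^S_t)^p=\infty$ for some $t\le T$.*

**Proof** See Appendix A.6. □

## 4 Static and dynamic optimality of the problem

For $T<T^*$ and a scalar process $y$, let $\pi[y]$ be the strategy

$$\pi_{S,t}=-y_tM_tc(T-t),\qquad \pi_{B,t}=\frac{\beta(t)X_t-y_t\vartheta^0_t-\eta\cdot\pi_{S,t}}{\beta_0}. \tag{9}$$

By (2), its forward wealth satisfies $dF=-(y/B)\,a\cdot dR$. Our main result is the following.

**Theorem 4.1** *Consider the market of Sect. 2.1 with $\xi\ne x_0/B_0$. Let $\mathcal C$ be any class with $\mathcal A_\infty\subset\mathcal C\subset\mathcal A$.*

*(i) If $T<T^*$, then*
$$V_{MV}(\mathcal C)=\frac{L_0}{1-L_0}\Big(\xi-\frac{x_0}{B_0}\Big)^2. \tag{10}$$
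*This value is attained in $\mathcal A$ by $\pi^*=\pi[X-\gamma B]$, where $\gamma=(\xi-L_0F_0)/(1-L_0)$. Every optimal strategy has the wealth process*
$$X^*_t=B_t\big(\gamma+(F_0-\gamma)\Pi_t\big). \tag{11}$$

*(ii) If $T\ge T^*$, then $V_{MV}(\mathcal C)=0$, and the infimum is not attained.*

*(iii) For each $p\ge2$, an optimal strategy exists in $\mathcal A_p$ if and only if $T<T_p$.*

**Proof** See Appendix A.7. □

**Remark 2** The theorem also holds for a deterministic rate and no bond, provided $\lambda\ne0$. In that case delete $W^0$ and $\pi_B$, and put $B_t=\exp(-\int_t^Tr_s\,ds)$ and $\vartheta^0=0$. The proof is unchanged, since $L_0=\ell(T)<1$ by Proposition 3.5(ii) and $G_i(0)=\lambda_i^2$. For the factors (1), this removes the exponential moment condition from Abi Jaber et al. (2021, Theorem 4.4): the value formula needs only $T<T^*$, and existence in their class is equivalent to $T<T_2$.

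**Corollary 4.2** (The CIR factor) *In the model of Zhang (2022), let*
$$G(x)=\lambda^2-(\kappa+2\rho\nu\lambda)x+(\rho^2-\tfrac12)\nu^2x^2.$$

*(i) $T^*<\infty$ if and only if $\rho^2>\frac12$ and $\kappa+2\rho\nu\lambda<\nu|\lambda|\sqrt{4\rho^2-2}$. In that case $T^*=\int_0^\infty dx/G(x)$.*

*(ii) $T_2<\infty$ if and only if $\rho\lambda<0$ and $\nu|\lambda|(8\rho^2-1)>2\kappa|\rho|$. In that case*
$$T_2=\int_0^{(8\nu|\rho\lambda|-2\kappa)/\nu^2}\frac{dx}{G(x)}<T^*.$$
*In particular, $T_2<T^*$ whenever $T^*<\infty$.*

*(iii) In the admissible class of Zhang (2022), the value is (10) for $T<T^*$ and zero for $T\ge T^*$. For the 4/2 model, an optimal strategy exists in that class if and only if $T<T_4$.*

**Proof** See Appendix A.8. □

In the notation of Zhang (2022), $b(t)=-u(T-t)$ and $P_t=L_t/B_t^2$. Formulas (9) and (10) then become formulas (29) and (30) of that paper.

**Theorem 4.3** *In the market of Sect. 2.1, a dynamically optimal rule exists if and only if $T<T^*$. In that case*
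$$\pi^{d*}=\pi\Big[\frac{X-\xi B}{1-L}\Big]$$
*is such a rule, and its wealth is*
$$X^{d*}_t=\xi B_t+(F_0-\xi)B_t\,\mathcal E\Big(-\int\frac{a}{1-L}\cdot dR\Big)_t,\qquad t<T. \tag{12}$$
*If $\xi\ne F_0$, then almost surely*
$$\lim_{t\uparrow T}(T-t)\log|X^{d*}_t-\xi B_t|=-\frac{1}{2\big(\lambda_r^2+\sum_i\lambda_i^2V^i_T\big)}. \tag{13}$$
*Hence $X^{d*}_t\to\xi$ almost surely. The resulting strategy on $[0,T]$ is not in $\mathcal A$, and $E\sup_t|X_t^{d*}|^q=\infty$ for every $q>1$.*

**Proof** See Appendix A.9. □

## 5 Numerical analysis

Zhang (2022, Sect. 5) uses the Vasicek–Heston model with $\lambda=2.234$, $\kappa=2.115$, $\nu=0.505$, $\rho=-0.514$ and $T=1$. The inequality displayed in the introduction then reads approximately $2754\le8.77$, so Assumption 3.4 of that paper fails for every horizon. Corollary 4.2 gives $T^*=T_2=\infty$. Thus (10) holds on every horizon, and $\pi^*$ is optimal in $\mathcal A_2$.

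The fourth moment behaves differently. For $p=4$, the function $y=\nu^2w$ is nonnegative and solves

$$y'=\tfrac12y^2+P(\tau)y+D(\tau),\qquad P=4|\rho|\nu c-\kappa,\quad D=\nu^2(6c^2-4\lambda c).$$

Both $P$ and $D$ increase with $\tau$, because $c=\lambda+|\rho|\nu u$ does. For constant coefficients, $z=y+P$ solves $z'=\frac12(z^2+\omega^2)$ with $\omega^2=2D-P^2$. A step of length $\frac18$ therefore maps $z$ to $\omega\tan(\arctan(z/\omega)+\omega/16)$.

Take $\tau_0=0$. Freezing the coefficients at the left endpoint of each step and rounding down gives the following lower bounds.

| $8\tau$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $P$ | 0.20 | 0.36 | 0.50 | 0.62 | 0.72 | 0.81 | 0.89 | 0.96 |
| $D$ | 2.54 | 3.27 | 3.97 | 4.63 | 5.23 | 5.78 | 6.26 | 6.69 |
| $y$ | 0 | 0.32 | 0.77 | 1.40 | 2.33 | 3.83 | 6.74 | 15.3 |

On the last step, $z\ge16.26$ and $z'\ge z^2/2$, so explosion occurs within time $2/16.26<\frac18$. In the other direction, $P\le1.03$ and $D\le7.08$ on $[0,1]$, and the solution with these constant coefficients survives for a time greater than $0.7$. Hence $0.7<T_4<1$. At $T=1$, the frontier formula of Zhang (2022) is therefore correct, but no strategy admissible in that paper attains it.

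If $\rho$ is changed to $-0.9$, Corollary 4.2 gives $T_2\approx1.83$ and $T^*\approx2.61$. All three regimes then occur in $\mathcal A_2$.

## 6 Conclusion

For the affine Volterra markets considered here, two explosion times describe the mean-variance problem. The first, $T^*$, determines where the frontier is nondegenerate and where a dynamically optimal rule exists. The second, $T_p$, determines where the frontier is attained under a $p$-th moment constraint on wealth. We have proved that $T^*<\infty$ implies $T_2<T^*$ only for a CIR factor. Whether this holds for all kernels, and how the thresholds change in the presence of jumps, remain open here.

## Appendix A

### A.1 Proof of Lemma 3.1

(i) With $N_v=\int_s^v\zeta\cdot d\bar W$,

$$(Z_v/Z_s)^q=\mathcal E(4qN)_v^{1/4}\exp\Big(2q^2\langle N\rangle_v+q\int_s^vk\Big).$$

The maximal inequality for positive supermartingales gives $E\sup_v\mathcal E(4qN)_v^{1/2}\le2$. Now apply the Cauchy–Schwarz inequality.

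(ii) By (i), $Z/Z_s$ is a martingale on $[s,t]$ whenever this interval is short. The tower property gives the claim for all $s\le t$.

(iii) Refine the partition of Definition 1 so that (i) applies on each piece with the exponent conjugate to $q$. The conditional Hölder inequality gives

$$J_k:=E\Big[\sup_{t_k\le v\le t_{k+1}}|Z_vF_v|\,\Big|\,\mathcal F_{t_k}\Big]<\infty\quad\text{a.s.}$$

Thus $\mathbf 1_{\{J_k\le n\}}ZF$ is a martingale on $[t_k,t_{k+1}]$ for every $n$. Suppose that $Z_vF_v=E[Z_TF_T\mid\mathcal F_v]$ holds at $v=t_{k+1}$. It then holds for every $v\in[t_k,t_{k+1}]$ on $\{J_k\le n\}$, and hence almost surely. Backward induction from $t_N=T$ completes the proof. □

### A.2 Proof of Proposition 3.2

(i) The processes $\Pi$ and $Z=L\Pi$ are regular. Itô's formula gives

$$dZ=Z(-\vartheta\cdot dW+\Lambda^\perp\cdot dW^\perp),$$

so $ZF$ is a local martingale for every gain process $F$. In particular, $L\Pi^2$ is a positive local martingale, and $E\Pi_T^2\le L_0$. Together with Lemma 3.1(i), this shows that $\Pi$ is tame.

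Lemma 3.1(iii) now shows that $L\Pi$ and $L\Pi^2$ are martingales. This gives the two conditional moments, and Jensen's inequality yields $L_s^2\le L_s$. Hence $L\le1$ and $\Pi_T/\Pi_s\in L^2$. Applying Lemma 3.1(iii) to $Z/\Pi_s$ on $[s,T]$ gives (4).

(ii) Expand the last square and use (4) with $s=0$.

(iii) For any step function $n(t)$, the processes $Ia$ and $Ia\cdot\vartheta$ are bounded. Hence $\sup_t\Pi^I_t$ has moments of all orders. For a partition $0=t_0<\dots<t_N=T$, put

$$\Theta_{k,n}=\mathcal E\Big(-\int_{t_k}^{\cdot}\mathbf 1_{\{Q\le n\}}a\cdot dR\Big)_{t_{k+1}}.$$

The bound in Lemma 3.1(i) is monotone in $|\zeta|$ and $|k|$. We can therefore fix the partition so that $\sup_nE\Theta_{k,n}^8<\infty$ for every $k$. Also $\Theta_{k,n}=\Pi_{t_{k+1}}/\Pi_{t_k}$ on $\{\sup_tQ_t\le n\}$, and these events increase to $\Omega$.

Suppose $n(t)$ has been chosen on $[0,t_k]$, and put $Y=\Pi^I_{t_k}$. The variables $L_{t_{k+1}}Y^2\Theta_{k,n}^2$ are bounded in $L^2$, so as $n\to\infty$,

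$$E\big[L_{t_{k+1}}Y^2\Theta_{k,n}^2\big]\longrightarrow E\big[L_{t_{k+1}}Y^2\Pi_{t_{k+1}}^2/\Pi_{t_k}^2\big]=E\big[L_{t_k}Y^2\big].$$

Choose the value of $n(t)$ on $(t_k,t_{k+1}]$ so that the error is at most $\varepsilon/N$. Summing over $k$ gives $E(\Pi^I_T)^2\le L_0+\varepsilon$. □

### A.3 Proof of Lemma 3.3

By Gripenberg et al. (1990, Chap. 12, Theorem 1.1), a convolution equation with a locally integrable kernel and continuous data has a noncontinuable continuous solution. If $\bar\tau<\tau_1$, this solution is unbounded.

Suppose the data are perturbed. As long as the distance $e$ between the solutions is at most one, it satisfies $e\le\varepsilon+C|K|*e$, where $\varepsilon$ tends to zero with the perturbation. Choose $m$ with $C\int_0^\tau e^{-ms}|K(s)|\,ds\le\frac12$. Then $e(s)\le2\varepsilon e^{ms}$ on that range. This proves (ii) and uniqueness.

Finally, suppose $\bar\tau<\tau_1$ and $w\in L^2(0,\bar\tau)$. We have $|f|\le C(1+|w|^2)$. Choose $\tau'<\bar\tau$ with $C\|K\|_{L^2(0,\bar\tau)}\|w\|_{L^2(\tau',\bar\tau)}\le\frac12$. The Cauchy–Schwarz inequality gives

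$$|w(\tau)|\le C'+\tfrac12\sup_{[\tau',\tau]}|w|,\qquad \tau'\le\tau<\bar\tau.$$

So $w$ is bounded, a contradiction. □

### A.4 Proof of Lemma 3.4

(i) Since $g_v(v)=V_v$, the stochastic Fubini theorem gives

$$Y_s+\int_0^sf(v)\cdot V_v\,dv=Y_0+\int_0^s\chi(v)\cdot dU_v.$$

Itô's formula then yields (5).

(ii) Fix $C>0$ and consider on $[0,T]$ the equation

$$\psi=K*\phi,\qquad \phi_i=C\mathbf 1_{[0,\delta]}+(A^\top\psi)_i+\tfrac12\nu_i^2\psi_i^2.$$

Its forcing term is continuous and uniformly $O(\sqrt\delta)$. Without the forcing term the solution is zero. By Lemma 3.3(ii), a continuous solution therefore exists for small $\delta$.

Given $t\le T$, take $f(v)=\phi(t-v)$ in (i), so that $\chi(s)=\psi(t-s)$. By (5),

$$\exp\Big(Y_s+C\int_0^s\mathbf 1_{\{v\ge t-\delta\}}\sum_iV^i_v\,dv\Big),\qquad s\le t,$$

is a positive local martingale. Since $Y_t=0$, we obtain $E\exp(C\int_{(t-\delta)^+}^t\sum_iV^i_v\,dv)\le e^{Y_0}<\infty$.

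(iii) The mean $m(t)=EV_t$ solves $m=g_0+K*(Am)$ and is continuous. Fix $\kappa_0>|A_{ii}|$ and put $f_i=\mu_i+(Am)_i+\kappa_0m_i\ge0$. Let $\varrho$ solve $\varrho+\kappa_0K_i*\varrho=\kappa_0K_i$. Variation of constants gives

$$m_i(t)=v_0^i\Big(1-\int_0^t\varrho\Big)+\kappa_0^{-1}(\varrho*f_i)(t).$$

The resolvent $\varrho$ of a completely monotone kernel is completely monotone, with $\int_0^\infty\varrho\le1$ (Gripenberg et al. 1990, Chap. 5, Theorem 3.1). As $\varrho$ is not identically zero, it is strictly positive. Hence $\int_0^t\varrho<1$ and the claim follows. □

### A.5 Proof of Proposition 3.5

(i) Apply (5) on $[0,T]$ with $f(v)=-G(u(T-v))$, so that $\chi(s)=-u(T-s)$. The identity

$$G_i(u)-(A^\top u)_i+\tfrac12\nu_i^2u_i^2=c_i^2$$

shows that (7) solves (3) with

$$\Lambda^0=0,\qquad\Lambda^i=-\rho_i\nu_iu_i(T-t)\sqrt{V^i},\qquad\Lambda^{\perp,i}=-\sqrt{1-\rho_i^2}\,\nu_iu_i(T-t)\sqrt{V^i}.$$

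These processes and $\vartheta$ are moderate by Lemma 3.4(ii). The same computation applies with $\vartheta^0$ replaced by zero. Proposition 3.2(i), applied to that version, gives $L_t\le\exp(-\int_t^T(\vartheta^0_s)^2ds)$. This is less than one because $\vartheta^0$ has at most one zero.

(ii) Fix $j$. Take a weak solution of (1) with $\mu=0$ and $v_0$ equal to the $j$-th unit vector, and set $\vartheta^0=0$. Equation (6) is unchanged, and the computation above still applies. By Proposition 3.2(ii) and (iii), for every $T<T^*$,

$$\exp\Big(-\int_0^TG_j(u(s))\,ds\Big)=\inf\Big\{EF_T^2:\ F\text{ a gain process},\ F_0=1,\ \sup_{t\le T}|F_t|\in L^2\Big\}.$$

The right side is nonincreasing in $T$, because a gain process can be continued as a constant. Since $G_j(u)$ is continuous, it is nonnegative.

Return to the original model, where $g_0\ge v_0$ componentwise. Then

$$\ell(T)\le\exp\Big(-\sum_iv_0^i\int_0^TG_i(u(s))\,ds\Big).$$

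Suppose that $T^*<\infty$ and that $\ell(T)$ does not tend to zero. Since every $v_0^i$ is positive, $G(u)\in L^1(0,T^*)$. Young's inequality gives $u=K*G(u)\in L^2(0,T^*)$, contradicting Lemma 3.3(i). □

### A.6 Proof of Proposition 3.6

*Step 1: stability.* Suppose that $0\le T<T^*$ and $\bar\tau_p(\tau_0)>T$ for all $\tau_0\in[0,T]$. After shifting time by $\tau_0$, the coefficients of (8) depend continuously on $(\tau_0,p)$, locally uniformly in time. By Lemma 3.3(ii) and compactness, there is $\varepsilon>0$ with the following property. For all $\tau_0\in[0,T+\varepsilon]$ and all exponents in $[p,p+\varepsilon]$, the solutions exist on $[\tau_0,T+\varepsilon]$ and are uniformly bounded.

In particular, $T<T_p$. The hypothesis of this step is therefore equivalent to $T<T_p$. Taking $T=0$ gives $T_p>0$.

*Step 2: a moment formula.* Let $t\le T<T^*$ and let $w$ solve (8) with $\tau_0=T-t$. For $s\in[0,t]$ with $T-s<\bar\tau_p(\tau_0)$, put

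$$Y_s=\int_s^tH^p\big(T-v,w(T-v)\big)\cdot g_s(v)\,dv.$$

Formula (5) applies with $\chi(s)=w(T-s)$. Also,

$$\frac{d(\Pi^S)^p}{(\Pi^S)^p}=\sum_i\big(\tfrac12p(p-1)c_i^2-p\lambda_ic_i\big)V^i\,ds-p\sum_ic_i\sqrt{V^i}\,dW^i.$$

By the definition of $H^p$, the product $(\Pi^S)^pe^Y$ has zero drift. It is regular on $[s,t]$, so Lemma 3.1(ii) gives

$$E[(\Pi^S_t)^p\mid\mathcal F_s]=(\Pi^S_s)^pe^{Y_s}. \tag{A1}$$

*Step 3: the case $T<T_p$.* Step 1 and (A1) with $s=0$ give $\sup_tE(\Pi^S_t)^{p+\varepsilon}<\infty$. Apply the Burkholder–Davis–Gundy inequality to the equation for $\Pi^S$:

$$E\sup_t(\Pi^S_t)^p\le C+C\int_0^TE\big[(\Pi^S_t)^p(1+|V_t|)^p\big]dt.$$

The right side is finite by Hölder's inequality.

*Step 4: the case $T_p\le T<T^*$.* By Step 1, some $\tau_0$ has $\bar\tau:=\bar\tau_p(\tau_0)\le T$. Put $t=T-\tau_0$ and $s_*=T-\bar\tau\in[0,t)$. For $s\in(s_*,t)$, (A1) and Jensen's inequality give

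$$\log E(\Pi^S_t)^p\ge pE\log\Pi^S_s+\int_s^tH^p\big(T-v,w(T-v)\big)\cdot Eg_s(v)\,dv. \tag{A2}$$

The first term is bounded in $s$. The function

$$Eg_s(v)=EV_v-\int_s^vK(v-y)A\,EV_y\,dy$$

is bounded. By Lemma 3.4(iii), its components are bounded below by a positive constant when $s_*\le s\le v\le s_*+\delta$, for some $\delta>0$.

On this range the integrand in (A2) is at least $C^{-1}|w(T-v)|^2-C$, since every $\nu_i$ is positive. For $v\ge s_*+\delta$ it is bounded. By Lemma 3.3(i), the right side of (A2) tends to infinity as $s\downarrow s_*$. Hence $E(\Pi^S_t)^p=\infty$. □

### A.7 Proof of Theorem 4.1

*Step 1: optimality for $T<T^*$.* We treat the problem restarted at any $(s,x)$. Put

$$\gamma_s=\frac{\xi-L_sx/B_s}{1-L_s},\qquad F^*_t=\gamma_s+\Big(\frac x{B_s}-\gamma_s\Big)\frac{\Pi_t}{\Pi_s}.$$

This is the forward wealth of the continuous strategy $\pi[X-\gamma_sB]$. By Proposition 3.5(i), $1-L_s$ is bounded below by a positive constant, so $\gamma_s\in L^2$. Proposition 3.2(i) shows that $F^*$ is tame and that

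$$E[F^*_T\mid\mathcal F_s]=\xi,\qquad\operatorname{Var}(F_T^*\mid\mathcal F_s)=\frac{L_s}{1-L_s}\Big(\xi-\frac x{B_s}\Big)^2.$$

Let $F$ be the forward wealth of a competitor, and put $\Delta=F-F^*$. Then $\Delta_s=0$ and $E[\Delta_T\mid\mathcal F_s]=0$. By (4), $\Delta_T$ is conditionally uncorrelated with $F_T^*$. Hence

$$\operatorname{Var}(F_T\mid\mathcal F_s)=\operatorname{Var}(F^*_T\mid\mathcal F_s)+E[\Delta_T^2\mid\mathcal F_s].$$

If $\Delta_T=0$, then (4) gives $\Delta_t=0$ for all $t$. Taking $s=0$ proves (i) for $\mathcal C=\mathcal A$.

*Step 2: minimizing sequences in $\mathcal A_\infty$.* Let $T<T^*$. Apply Proposition 3.2(iii) with $Q=|a|+|\vartheta|+|M|$ and $\varepsilon=1/n$, and call the results $I^n$ and $\Pi^n$. By Proposition 3.2(ii), $\Pi_T^n\to\Pi_T$ in $L^2$. In particular, $e_n:=E\Pi^n_T\to L_0<1$.

For large $n$, put $\gamma_n=(\xi-e_nF_0)/(1-e_n)$. The strategy $\pi[I^n(X-\gamma_nB)]$ has forward wealth $\gamma_n+(F_0-\gamma_n)\Pi^n$. It is a feedback rule whose wealth equation is linear with pathwise bounded coefficients. Since $I^nQ$ is bounded, it belongs to $\mathcal A_\infty$. Its terminal wealth has mean $\xi$ and variance

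$$(\xi-F_0)^2\,\frac{\operatorname{Var}(\Pi^n_T)}{(1-e_n)^2}. \tag{A3}$$

This converges to the right side of (10), which completes the proof of (i).

*Step 3: the case $T\ge T^*$.* Choose $T'_n\uparrow T^*$ with $T'_n<T^*$. Apply Proposition 3.2(iii) as in Step 2, on $[0,T'_n]$ and with $\vartheta^0$ replaced by zero. Continue the resulting process $\Pi^n$ as a constant after $T_n'$. Its integrand has zero $W^0$-component, so it is also a gain process for the original $R$. By Proposition 3.5(ii),

$$E(\Pi_T^n)^2\le\ell(T'_n)+1/n\longrightarrow0.$$

Define $e_n$ and $\gamma_n$ as before. Use (9) with $y=I^n(X-\gamma_nB)$ on $[0,T'_n]$, replacing $c(T-t)$ by $c(T'_n-t)$ and $\vartheta^0$ by zero, and take $y=0$ afterwards. These strategies are in $\mathcal A_\infty$ and have mean $\xi$. Their variance (A3) tends to zero.

If the infimum were attained, some tame gain process would have $F_T=\xi$. Lemma 3.1(ii) and (iii), applied with $Z=\mathcal E(-\int\vartheta\cdot dW)$, would then give $F_0=E[Z_T\xi]=\xi$. This contradiction proves (ii).

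*Step 4: attainment in $\mathcal A_p$.* By (i) and (ii), an optimal strategy exists in $\mathcal A_p$ if and only if $T<T^*$ and $E\sup_t|X^*_t|^p<\infty$. Write $\Pi=\Pi^0\Pi^S$, where $\Pi^0=\mathcal E(-\int\vartheta^0(\vartheta^0dt+dW^0))$. The process $B\Pi^0$ is the exponential of a continuous Gaussian process and is independent of $\Pi^S$. Also $F_0-\gamma=(F_0-\xi)/(1-L_0)\ne0$. Part (iii) now follows from (11) and Proposition 3.6. □

### A.8 Proof of Corollary 4.2

If $\lambda=0$, then $u=w=0$ and all thresholds are infinite. Assume $\lambda\ne0$. The solution of $u'=G(u)$ increases from zero to $\bar u$, the least positive root of $G$, with $\bar u=\infty$ if there is none.

(i) Explosion occurs exactly when $G$ has a positive leading coefficient and no positive root. This is the stated condition, and separation of variables gives $T^*$.

(ii) Let $p=2$. A direct computation shows that $z=w+u$ solves

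$$z'=G'(u)z+\tfrac12\nu^2z^2,\qquad z(\tau_0)=x:=u(\tau_0).$$

If $\tau_0=0$, then $z=0$. Otherwise $z>0$ and $(G(u)/z)'=-\frac12\nu^2u'$, so

$$\frac{G(u)}{z}=\frac{G(x)}x-\frac{\nu^2}2(u-x).$$

Thus $z$ explodes before $T^*$ if and only if $m(x)<\bar u$, where

$$m(x)=x+\frac{2G(x)}{\nu^2x}=\frac2{\nu^2}\Big(\frac{\lambda^2}x+\rho^2\nu^2x-\kappa-2\rho\nu\lambda\Big).$$

The explosion time is then $\int_0^{m(x)}dy/G(y)$. Note that $m(\bar u)=\bar u$ when $\bar u<\infty$.

If $\rho=0$, then $m$ is decreasing and $\bar u<\infty$, so $T_2=T^*=\infty$. Let $\rho\ne0$. Then $m$ is strictly convex, with minimum at $x_*=|\lambda|/(\nu|\rho|)$. If $\bar u\le x_*$, then $m>\bar u$ on $(0,\bar u)$, and again $T_2=T^*=\infty$. If $x_*<\bar u$, then $m(x_*)<\bar u$ and

$$T_2=\int_0^{m(x_*)}\frac{dy}{G(y)}<T^*.$$

This case always occurs when $T^*<\infty$, since then $\bar u=\infty$.

Next, $x_*<\bar u$ is equivalent to $G(x_*)>0$. Indeed, if $G(x_*)>0$ and $\bar u\le x_*$, then $G$ has two roots in $(0,x_*)$, counted with multiplicity. Their product would be $\lambda^2/((\rho^2-\frac12)\nu^2)>x_*^2$, which is impossible. Finally, $G(x_*)>0$ is equivalent to

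$$m(x_*)=\frac{4\nu(|\rho\lambda|-\rho\lambda)-2\kappa}{\nu^2}>x_*,$$

which is the stated condition.

(iii) By Remark 1 and Theorem 4.1, the value is as stated, and $T<T_4$ is necessary for attainment. Let $T<T_4$. The strategy $\pi^*$ is a Markovian feedback rule in $\mathcal A_4$, with a linear wealth equation. The remaining requirement in Zhang (2022, Definition 1) is

$$E\int_0^T(\pi_B^2+\pi_S^2+\sigma^2\pi_S^2)\,dt<\infty.$$

In the 4/2 model, $M=V/(c_1V+c_2)\le C(1+V)$. The requirement therefore follows from (9) and the Cauchy–Schwarz inequality. □

### A.9 Proof of Theorem 4.3

If $T\ge T^*$, the problem at $s=0$ has no solution for $x\ne\xi B_0$, by Theorem 4.1(ii). Let $T<T^*$. Step 1 of Appendix A.7 solves every restarted problem, and

$$x-\gamma_sB_s=\frac{x-\xi B_s}{1-L_s}.$$

This proves that $\pi^{d*}$ is dynamically optimal. Its forward wealth solves $dF=-(F-\xi)(1-L)^{-1}a\cdot dR$ on $[0,T)$, which gives (12).

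Put $J=|\vartheta_T|^2=\lambda_r^2+\sum_i\lambda_i^2V_T^i>0$. We first show that

$$\frac{1-L_t}{T-t}\longrightarrow J\quad\text{a.s. as }t\uparrow T. \tag{A4}$$

Since $L\le1$ and $\Lambda,\Lambda^\perp$ are square integrable, (3) gives $1-L_t=E[\int_t^TL_v|a_v|^2dv\mid\mathcal F_t]$. Define

$$O_s=\sup_{v,v'\in[s,T]}\big|L_v|a_v|^2-|\vartheta_{v'}|^2\big|.$$

This variable is integrable, and it is $\mathcal F_{T-}$-measurable by continuity. It tends to zero as $s\uparrow T$, because $L_T=1$ and $a_T=\vartheta_T$. For $t\ge s$,

$$\Big|\frac{1-L_t}{T-t}-|\vartheta_t|^2\Big|\le E[O_s\mid\mathcal F_t].$$

The right side tends to $O_s$ as $t\uparrow T$, by martingale convergence. Letting $s\uparrow T$ proves (A4).

Put $N_t=\int_0^t(1-L)^{-1}a\cdot dW$. By (12),

$$\log|X^{d*}_t-\xi B_t|=\log\big(|F_0-\xi|B_t\big)-N_t-\tfrac12\langle N\rangle_t-\int_0^t\frac{a\cdot\vartheta}{1-L}\,dv.$$

By (A4), $(T-t)\langle N\rangle_t\to1/J$, and the last integral is $O(|\log(T-t)|)$. The strong law for continuous local martingales gives $N_t=o(\langle N\rangle_t)$. This proves (13).

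By (13) and (A4), the integrand of the forward wealth is pathwise square integrable on $[0,T]$. The forward wealth therefore extends to a gain process with $F_T=\xi\ne F_0$. By Step 3 of Appendix A.7, it is not tame. If $E\sup_t|X^{d*}_t|^q$ were finite for some $q>1$, the wealth would be tame, so this expectation is infinite. □

## References

- Abi Jaber, E., Larsson, M., Pulido, S.: Affine Volterra processes. *Ann Appl Probab* **29**, 3155–3200 (2019)
- Abi Jaber, E., Miller, E., Pham, H.: Markowitz portfolio selection for multivariate affine and quadratic Volterra models. *SIAM J Financ Math* **12**, 369–409 (2021)
- Černý, A., Kallsen, J.: On the structure of general mean-variance hedging strategies. *Ann Probab* **35**, 1479–1531 (2007)
- Černý, A., Kallsen, J.: Mean-variance hedging and optimal investment in Heston's model with correlation. *Math Financ* **18**, 473–492 (2008)
- Dro, S.B., Gnabeyeu, E.: On explicit solutions to a class of quadratic BSDEJs driven by affine Volterra processes with jumps and applications. arXiv:2604.01300 (2026)
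- Gouriéroux, C., Laurent, J.P., Pham, H.: Mean-variance hedging and numéraire. *Math Financ* **8**, 179–200 (1998)
- Grasselli, M.: The 4/2 stochastic volatility model: a unified approach for the Heston and the 3/2 model. *Math Financ* **27**, 1013–1034 (2017)
- Gripenberg, G., Londen, S.-O., Staffans, O.: *Volterra Integral and Functional Equations*. Cambridge University Press, Cambridge (1990)
- Han, B., Wong, H.Y.: Mean-variance portfolio selection under Volterra Heston model. *Appl Math Optim* **84**, 683–710 (2021)
- Hobson, D.: Stochastic volatility models, correlation, and the $q$-optimal measure. *Math Financ* **14**, 537–556 (2004)
- Karatzas, I., Shreve, S.E.: *Brownian Motion and Stochastic Calculus*, 2nd edn. Springer, New York (1991)
- Lim, A.E.B.: Quadratic hedging and mean-variance portfolio selection with random parameters in an incomplete market. *Math Oper Res* **29**, 132–161 (2004)
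- Markowitz, H.: Portfolio selection. *J Finance* **7**, 77–91 (1952)
- Pedersen, J.L., Peskir, G.: Optimal mean-variance portfolio selection. *Math Finan Econ* **11**, 137–160 (2017)
- Zhang, Y.: Dynamic optimal mean-variance portfolio selection with stochastic volatility and stochastic interest rate. *Ann Finance* **18**, 511–544 (2022)
- Zhou, X.Y., Li, D.: Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Appl Math Optim* **42**, 19–33 (2000)
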